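# Zero-Error Tracking without Actuator Margin for Constant-Speed Vehicles on Bounded Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous curvature planners drive a vehicle's steering angle and steering rate to their limits, leaving no margin for feedback. This paper determines when the resulting trajectories can still be tracked. The vehicle and the reference have the same constant speed and the same limits, and the reference is known in advance and stays in a bounded region. It is proven that the error can be driven to zero, with stability uniform in the initial time, if and only if the net turning of the reference falls short of the greatest possible turning by an amount that tends to infinity. The only exceptions are therefore references that end by circling at full lock. For periodic references with piecewise constant steering rate, other than the full-lock circle, a small error $\delta$ is removed in a fixed time with a transient of order $\delta^{1/3}$. Small disturbances of size $\eta$ then leave an error of order $\eta^{1/3}$. A clothoid figure eight shows that both exponents are sharp.

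**Keywords:** nonholonomic systems, trajectory tracking, actuator saturation, clothoids, autonomous vehicles.

## 1 Introduction

Planners for wheeled vehicles commonly use all of the available steering. A Dubins path turns at maximum curvature [1]. The continuous curvature paths of Fraichard and Scheuer add clothoid transitions at maximum curvature rate [2], and shortest paths under a rate bound are also saturated wherever they turn [3, 4]. Ferrin, Droge and Christensen [5] index continuous curvature paths by time, at constant speed, and track them by adapting the $\epsilon$-point controller of Olfati-Saber [6]. Their planner respects the steering limits, but their controller has unrestricted inputs. This leaves open whether the vehicle for which a trajectory was planned can converge to it.

Tracking laws that respect input limits normally require the reference to stay a fixed distance inside them [7, 8]. Without this margin, a correction can often have only one sign, and a vehicle that falls behind cannot speed up. First-order tests for one-sided controls [9, 10] do not settle the question along extremals of the maximum principle. Higher-order tests [10, 11] must be checked one trajectory at a time. To my knowledge, the trajectories that such a vehicle can track have not been characterized.

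The first contribution of this paper is a characterization for all bounded, constant-speed references. Let $K$ be the largest possible turning rate and $\psi_r$ the reference heading. Theorem 1 shows that zero-error tracking, with stability uniform in the initial time, is possible exactly when

$$Kt-|\psi_r(t)-\psi_r(0)|\longrightarrow\infty \qquad (t\to\infty). \tag{1}$$

The reference may saturate a steering limit at every instant, may switch infinitely often in finite time, and need not repeat. Under (1), convergence is possible from every initial state, and the error never exceeds an explicit multiple of its initial value. Theorem 2 gives the corresponding exact condition for rejecting small disturbances.

The second contribution measures what is lost by having no margin. On periodic references with piecewise constant steering rate, other than full-lock circles, small errors can be removed in a fixed time with a cube-root transient (Theorem 3). On a clothoid figure eight the cube root cannot be improved, and exponential tracking with a linear overshoot bound is impossible (Theorem 4). Condition (1) thus covers references that no exponentially stabilizing design can handle.

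Three established ideas are used. The error is measured in the fixed frame, where it has no drift, as in Hampsey, van Goor and Mahony [12]. The set of available corrections is enlarged by sums and brackets, following Jurdjevic and Kupka [13]. Exact corrections use the commutator construction from the proof of the Chow–Rashevskii theorem [14]. The work here is to find reversible corrections inside a saturated steering signal and to show that there are enough of them.

Section 2 gives the models and notation. Section 3 proves the characterization. Section 4 treats closed circuits and the figure eight, and Section 5 concludes.

## 2 Preliminaries

This section introduces the vehicle, the tracking error, and the geometry of saturated turns.

### 2.1 Kinematic Models

Let $z\in\mathbb C$ be the position, $\psi$ the heading and $\phi$ the steering variable. Units are chosen so that the speed and the steering rate limit both equal one:

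$$\dot z=e^{i\psi},\qquad \dot\psi=\kappa=k(\phi),\qquad |\phi|\le\Phi,\qquad |\dot\phi|\le 1. \tag{2}$$

Throughout, $k$ is smooth and odd, $k'>0$, and $k'/k^3$ is strictly decreasing on $(0,\Phi]$. Put $K=k(\Phi)$. These assumptions cover both steered models of [5] at constant speed:

- the extended Dubins model, $k(\phi)=\sigma\phi$ with $\sigma>0$;
- the Ackermann model, $k(\phi)=\tan(\sigma\phi)/L$ with wheelbase $L$ and $0<\sigma\Phi<\pi/2$.

A *steering signal* is a 1-Lipschitz function with values in $[-\Phi,\Phi]$. A *motion* is a solution $x=(z,\psi,\phi)$ of (2). Headings in states are taken modulo $2\pi$, while changes of heading, as in (1), use a continuous lift. The reflection $(z,\psi,\phi)\mapsto(\bar z,-\psi,-\phi)$ maps motions to motions.

To *chase* a steering signal $f$ means to move $\phi$ toward $f$ at unit rate until they meet, and to follow $f$ afterward. During a chase $|\phi-f|$ does not increase, and it vanishes within time $2\Phi$.

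Disturbances of size $\eta$ are modeled by

$$\dot z=e^{i\psi}+w_1,\qquad \dot\psi=k(\phi)+w_2,\qquad |w_1|+|w_2|\le\eta, \tag{3}$$

with the same steering limits.

### 2.2 Tracking Errors

States are compared using

$$d(x,x')=|z-z'|+|e^{i\psi}-e^{i\psi'}|+|\phi-\phi'|.$$

The reference $x_r$ is a motion on $[0,\infty)$, known in advance, with $|z_r|\le R$. The tracking error is $e(t)=d(x(t),x_r(t))$.

**Definition 1.** The reference is *trackable* if for each $\rho>0$ there is $\delta>0$ with the following property. For every $t_0\ge0$ and every initial state with $e(t_0)\le\delta$, some motion from that state has $e(t)\le\rho$ for all $t\ge t_0$ and $e(t)\to0$.

Let $G=SE(2)\times\mathbb R$. An element $h=(g,\tau)$ consists of a rigid motion $g(p)=e^{i\theta}p+q$ and a delay $\tau$. It sends a motion $x$ to its *copy*

$$(h\cdot x)(t)=g\,x(t-\tau),$$

where $g$ acts on position and heading. A rigid motion $g$ is identified with $(g,0)$. Define

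$$\|h\|=|q|+(R+1)|e^{i\theta}-1|+(K+2)|\tau|.$$

Then $\|h^{-1}\|=\|h\|$ and $\|hh'\|\le\|h\|+\|h'\|$. Rigid motions preserve $d$, and motions are $(K+2)$-Lipschitz in $d$. Hence every motion in the disc $|z|\le R$ satisfies

$$d\big((h\cdot x)(t),x(t)\big)\le\|h\|. \tag{4}$$

Elements of the Lie algebra $\mathfrak g$ are written $(\omega,\beta,\tau)\in\mathbb R\times\mathbb C\times\mathbb R$, where $(\omega,\beta)$ is the velocity field $p\mapsto i\omega p+\beta$. The bracket is

$$[(\omega,\beta,\tau),(\omega',\beta',\tau')]=\big(0,\ i(\omega\beta'-\omega'\beta),\ 0\big). \tag{5}$$

Near the identity, $\log h=(\theta,q,\tau)+O(\|h\|^2)$. Rotation about a point $p$ is generated by $J(p)=(1,-ip,0)$, which is affine in $p$. The pose of a motion $x$ is the rigid motion $X(t):p\mapsto e^{i\psi(t)}p+z(t)$.

**Lemma 1.** *Let $x$ be a motion in the disc and $y$ any motion, with poses $X$ and $Y$. Put $g=YX^{-1}$ and $u=\kappa_y-\kappa$. Then $\|g(t)\|$ changes at rate at most $(2R+1)|u|$, and $d(y,x)\le\|g\|+|\phi_y-\phi|$. The element $g$ is constant wherever $u=0$. If $g(a)$ is the identity and $U=\int_a^b|u|\,dt\le1$, then*

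$$\log g(b)=\int_a^b u\,J(z)\,dt+O(U^2). \tag{6}$$

*Proof.* The components of $g$ are $\theta=\psi_y-\psi$ and $q=z_y-e^{i\theta}z$. Differentiation gives $\dot\theta=u$ and $\dot q=-iue^{i\theta}z$. The claims follow from these equations and (4), using $|e^{i\theta}-1|\le U$ for (6). ∎

### 2.3 Continuous Curvature Paths

A *ramp* is an interval of positive length on which $\phi$ is affine with slope $+1$ or $-1$. For the extended Dubins model it traces a clothoid. A *hinge* is a time that is not interior to any ramp. A maximal ramp has length at most $2\Phi$, and both of its ends are hinges.

The *twist* of a motion is

$$m(t)=\big(\kappa,\ e^{i\psi}-i\kappa z,\ 1\big)\in\mathfrak g.$$

For motions in the disc, $m$ is Lipschitz and

$$\log\big(X(t+s)X(t)^{-1},\,s\big)=s\,m(t)+O(s^2). \tag{7}$$

Where $\kappa\neq0$, let $o=z+ie^{i\psi}/\kappa$ be the center of curvature. Then

$$m=\kappa J(o)+(0,0,1),\qquad \dot o=ie^{i\psi}\,\frac{d}{dt}\frac1\kappa. \tag{8}$$

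**Lemma 2.** *Let $m,m'$ be twists with curvatures $\kappa\ne\kappa'$, labeled so that $\kappa\ne0$. If $[m,m']\ne0$, then*

$$m,\quad m',\quad [m,m'],\quad [m,[m,m']]$$

*form a basis of $\mathfrak g$. These hypotheses hold for the twists at the two ends of any ramp.*

*Proof.* By (5), the two brackets are translations by $\beta\neq0$ and by $i\kappa\beta$, so they span all translations. Modulo translations, $m$ and $m'$ are the independent vectors $(\kappa,1)$ and $(\kappa',1)$. The ends of a ramp have different curvatures, and Appendix A shows that their twists do not commute. ∎

## 3 Zero-Margin Trajectory Tracking

A vehicle that repeats the reference steering travels along a copy of the reference. By (4), it can wait on that copy indefinitely without exceeding a fixed error. It changes copies by running the steering signal slightly early or late from some time onward. Inside a ramp the signal cannot be advanced, but at a hinge it can be shifted either way. Section 3.1 builds corrections from these shifts, and Section 3.2 proves convergence.

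### 3.1 Generating Corrections

A *maneuver* on a motion $x$ is a motion $y$, together with $h\in G$, such that $y=x$ up to a starting time $a$ and $y=h\cdot x$ from some time $b\ge a$ onward. Its *effect* is $h$. Its *cost* is the larger of $\|h\|$ and $\sup_t d(y(t),x(t))$.

Let $N(h)\in[0,\infty]$ be the infimum of the numbers $c$ for which there are maneuvers on $x_r$ with starting times tending to infinity, effects tending to $h$, and costs at most $c$. A diagonal argument shows that $N$ is lower semicontinuous.

Suppose the vehicle is on $h\cdot x_r$, and $y'$ is a sufficiently late maneuver with effect $h'$. The vehicle can then follow $h\cdot y'$, which ends on $hh'\cdot x_r$. By (4), its error is at most $\|h\|$ plus the cost of $y'$. Therefore

$$N(hh')\le\max\{N(h),\ \|h\|+N(h')\}. \tag{9}$$

Let $W$ be the set of $v\in\mathfrak g$ such that

$$N(\exp sv)\le\max_{0\le s'\le s}\|\exp s'v\|\qquad\text{for all }s\ge0.$$

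**Lemma 3.** *Suppose $s_n\downarrow0$, $h_n$ tends to the identity, $N(h_n)\to0$, and $s_n^{-1}\log h_n\to v$. Then $v\in W$. Consequently, $W$ is a convex cone and $W\cap(-W)$ is a Lie subalgebra.*

*Proof.* Induction on (9) gives

$$N(h_n^j)\le N(h_n)+\max_{0\le l<j}\|h_n^l\|.$$

Take $j=\lfloor s/s_n\rfloor$. Then $h_n^j\to\exp sv$, and the right side tends to $\max_{s'\le s}\|\exp s'v\|$. Lower semicontinuity gives $v\in W$.

The set $W$ is a cone by its definition. For $v,v'\in W$, apply the first part to $\exp(v/n)\exp(v'/n)$ with $s_n=1/n$. This gives $v+v'\in W$. If $\pm v,\pm v'\in W$, apply it to the group commutator of $\exp(v/n)$ and $\exp(\pm v'/n)$ with $s_n=1/n^2$. This gives $\pm[v,v']\in W$. In both cases $N(h_n)\to0$ by (9). ∎

A *limit motion* is a locally uniform limit of $x_r(t_n+\cdot)$ with $t_n\to\infty$. By the Arzelà–Ascoli theorem, every sequence $t_n\to\infty$ has a subsequence that produces one. Limit motions are motions, defined on all of $\mathbb R$, and they stay in the disc.

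**Lemma 4.** *If a maneuver on a limit motion has effect $h$ and cost $c$, then $N(h)\le c$.*

*Proof.* Let $x_n=x_r(t_n+\cdot)\to x$, and let $y$ be the maneuver on $x$, with times $a\le b$ and effect $h=(g,\tau)$. Define $y_n$ to follow $x_n$ until $a$, to chase $\phi_y$ on $[a,b]$, and then to chase $\phi_n(\cdot-\tau)$.

The initial gaps of both chases tend to zero, so $y_n\to y$ uniformly on $[a,b+2\Phi]$. After time $b+2\Phi$, the steering of $y_n$ equals $\phi_n(\cdot-\tau)$. By Lemma 1, $y_n$ then equals $h_n\cdot x_n$ for some $h_n=(g_n,\tau)$, and $h_n\to h$. The upper limit of the costs is at most $c$, using (4) after time $b+2\Phi$. Shifting time by $t_n$ gives the required maneuvers on $x_r$. ∎

**Lemma 5.** *Let $x$ be a limit motion.*

*i) If $t^*$ is a hinge of $x$, then $\pm m(t^*)\in W$.*

*ii) Suppose the steering of $x$ is a constant $\phi_0$, and let $p$ be a point of its path. Then $J(p)\in W$ if $\phi_0<\Phi$, and $-J(p)\in W$ if $\phi_0>-\Phi$.*

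*Proof.* i) Fix $0<\varepsilon\le1$ and put $a=t^*-\varepsilon$, $b=t^*+\varepsilon$. Since $[a,b]$ is not a ramp, $|\phi(b)-\phi(a)|<b-a$. Thus $|\phi(b-s)-\phi(a)|\le b-a$ for all sufficiently small $s$ of either sign.

For $t\in[a,b]$, let $f(t)$ be the median of

$$\phi(t),\qquad \phi(b-s)-(b-t),\qquad \phi(b-s)+(b-t).$$

This function is 1-Lipschitz and lies between $\phi(t)$ and $\phi(b-s)$, so it is a steering signal. It satisfies

$$f(a)=\phi(a),\qquad f(b)=\phi(b-s),\qquad |f-\phi|\le|s|.$$

Steer by $\phi$ before $a$, by $f$ on $[a,b]$, and by $\phi(\cdot-s)$ after $b$. This is a maneuver whose effect $h$ has delay $s$ and rigid part

$$\big(Y(b)X(b)^{-1}\big)\big(X(b)X(b-s)^{-1}\big).$$

The first factor has norm $O(\varepsilon|s|)$ by Lemma 1. By (7), the cost is $O(|s|)$ and

$$\log h=s\,m(t^*)+O(\varepsilon|s|+s^2),$$

with constants independent of $\varepsilon$. Let $\varepsilon\to0$ and $s\to0$, keeping the sign of $s$ fixed, and apply Lemmas 4 and 3.

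ii) Add to $\phi_0$ a triangular pulse of height $\varepsilon$ and base $2\varepsilon$, with a permitted sign, centered at a time when $z=p$. Let $U$ be the integral of the absolute change in curvature. By Lemma 1, the cost is $O(\varepsilon)$ and the logarithm of the effect is $\pm U(J(p)+O(\varepsilon))$. Lemmas 4 and 3 apply again. ∎

### 3.2 Stability of Zero-Margin Tracking

The next result shows that (1) makes every correction available. Its proof separates references whose steering keeps changing from those that approach circles.

**Proposition 1.** *If the bounded reference satisfies (1), then $W=\mathfrak g$, and $N(h)\le\|h\|$ for every $h\in G$.*

*Proof.* Every $h$ equals $\exp v$ for some $v$ with $|\omega|\le\pi$. For such $v$, the norm $\|\exp sv\|$ is nondecreasing on $[0,1]$. It therefore suffices to prove $W=\mathfrak g$. Note that (1) is equivalent to

$$\int_0^\infty(K-\kappa_r)\,dt=\int_0^\infty(K+\kappa_r)\,dt=\infty. \tag{10}$$

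*Case 1: some limit motion has nonconstant steering.* If it contains a ramp, take a maximal one. Its end twists lie in $W\cap(-W)$ by Lemma 5 and generate $\mathfrak g$ by Lemma 2. Lemma 3 gives $W=\mathfrak g$.

If it contains no ramp, every time is a hinge. Choose an interval on which $\kappa$ is nonconstant and never zero. By (8), $o$ is also nonconstant there.

There are then two times at which both $\kappa$ and $o$ differ. To see this, start with two times of different curvature. If their centers agree, take a third time with another center; its curvature differs from that of at least one of the first two. The twists at the resulting times have bracket $(0,\kappa\kappa'(o'-o),0)\ne0$, and the same three lemmas apply.

*Case 2: some limit motion has constant steering $\phi_0$ with $|\phi_0|<\Phi$.* Its path is bounded, so it is a circle. Lemma 5 gives $\pm J(p)\in W$ for all $p$ on this circle, and these vectors span the subspace $\tau=0$. It also gives $\pm m\in W$, which supplies the remaining direction.

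*Case 3: every limit motion has constant steering $\Phi$ or $-\Phi$.* The set of limit points of the continuous function $\phi_r$ is connected. Hence $\phi_r$ converges, and after a reflection its limit is $\Phi$. Put

$$\gamma=K-\kappa_r\ge0,\qquad \hat o=z_r+ie^{i\psi_r}/K,\qquad\text{so that}\qquad \dot{\hat o}=\gamma e^{i\psi_r}/K.$$

Let $Q$ be the convex hull of the compact set of limit points of $\hat o$. Each such limit point is the center of a limit motion that circles at radius $1/K$. By Lemma 5 and convexity,

$$-J(p)\in W\qquad\text{whenever }\operatorname{dist}(p,Q)\le1/K. \tag{11}$$

It remains to find one rotation in the positive sense. By (10), there are intervals $[a_n,b_n]$ with $a_n\to\infty$ and $\int_{a_n}^{b_n}\gamma\,dt=n$. They satisfy

$$\frac1n\int_{a_n}^{b_n}\gamma z_r\,dt=\frac1n\int_{a_n}^{b_n}\gamma\,\hat o\,dt-\frac in\big(\hat o(b_n)-\hat o(a_n)\big).$$

The last term tends to zero because the reference is bounded. Along a subsequence, the left side therefore tends to some $p^*\in Q$.

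Fix $0<s\le1/2$. The convex combination $f_n=\phi_r+(s/n)(\Phi-\phi_r)$ is a steering signal. Consider the maneuver that chases $f_n$ on $[a_n,b_n]$ and then chases $\phi_r$. Its steering differs from $\phi_r$ by $O(1/n)$.

Apart from two intervals of length $2\Phi$, its curvature difference $u$ vanishes outside $[a_n,b_n]$ and satisfies

$$u=(s/n)\,\gamma\,(1+o(1))$$

uniformly inside. This follows from the mean value theorem and $\phi_r\to\Phi$. Hence $\int|u|\,dt\to s$ and $\int uJ(z_r)\,dt\to sJ(p^*)$.

By Lemma 1, a limit point $h_s$ of the effects satisfies

$$N(h_s)=O(s),\qquad \log h_s=sJ(p^*)+O(s^2).$$

Letting $s\downarrow0$ in Lemma 3 gives $J(p^*)\in W$. Together with (11), this shows that $W$ contains $\pm J(p^*)$ and the translations $J(p^*)-J(p)$ in every direction. Lemma 5 supplies $\pm m$ from any limit circle. Thus $W=\mathfrak g$. ∎

**Theorem 1.** *Let $x_r$ be a motion of (2) on $[0,\infty)$ with $|z_r|\le R$. The following are equivalent:*

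*i) $x_r$ is trackable.*

*ii) Condition (1) holds.*

*iii) From every state at every time $t_0\ge0$ there is a motion with $e(t)\to0$ and*

$$e(t)\le C_1\,e(t_0)\quad(t\ge t_0),\qquad C_1=3(2R+1)(1+2\Phi\max k').$$

*Proof.* Statement iii) implies i) directly.

Suppose ii) fails. By (10) and reflection, assume $\int_0^\infty(K-\kappa_r)\,dt<\infty$. Given $0<\delta<1$, choose $t_0$ so that the integral from $t_0$ onward is less than $\delta/2$. Start from $x_r(t_0)$ with the heading reduced by $\delta$.

The lifted heading error obeys $\dot\theta\le K-\kappa_r$, so $\theta\le-\delta/2$ forever. If $e\to0$, then $\theta$ must tend to a negative multiple of $2\pi$. It must therefore pass through $-\pi$, where $e\ge2$. Thus i) fails with $\rho=1$.

Finally, assume ii), and put $C_0=C_1/3$. From the given state, chase $\phi_r$ for time $2\Phi$. In the notation of Lemma 1,

$$\|g(t_0)\|\le(2R+1)e(t_0),\qquad |u|\le e(t_0)\max k'.$$

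Hence $\|g\|\le C_0e(t_0)$ and $e\le(C_0+1)e(t_0)$ during the chase. The vehicle ends on a copy $h_0\cdot x_r$ with zero delay and $\|h_0\|\le C_0e(t_0)$.

Suppose the vehicle is on $h_j\cdot x_r$. If $h_j$ is the identity, it stays there. Otherwise, Proposition 1 applied to $h_j^{-1}$ gives an arbitrarily late maneuver of cost at most $2\|h_j\|$ whose effect $h'$ satisfies

$$\|h_jh'\|\le\tfrac12\|h_j\|.$$

Wait at least one time unit, perform the copy of this maneuver, and put $h_{j+1}=h_jh'$. The error during this stage is at most $3\|h_j\|\le2^{-j}C_1e(t_0)$. This proves iii). ∎

Statement iii) yields a sampled state feedback. Measure the state, run the corresponding motion for at least one time unit and until the error has halved, and repeat.

Condition (1) holds whenever the curvature returns to zero at arbitrarily late times. It therefore covers every bounded, unending concatenation of the turns and straight segments of [5].

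Allowing the vehicle any speed in $[-1,1]$ does not change the criterion, since necessity used only $|\dot\psi|\le K$. Boundedness cannot be dropped. A straight line satisfies (1), but a vehicle that starts behind it never catches up.

Disturbance rejection requires a uniform version of (1).

**Theorem 2.** *For a bounded reference, the following are equivalent:*

*i) There is $T>0$ with $\sup_{t\ge0}|\psi_r(t+T)-\psi_r(t)|<KT$.*

*ii) For every $\rho>0$ there are $\eta>0$ and a sampled feedback for (3) that keeps $e(t)\le\rho$ for all $t\ge0$, whenever $e(0)\le\eta$ and the disturbance has size at most $\eta$.*

*Proof.* Assume i). Let $\mathcal H$ be the closure of the forward time shifts of $x_r$ under locally uniform convergence. This set is compact, and all its members stay in the disc and satisfy (1). Put $\delta=\rho/(2C_1)$.

Consider a pair consisting of a reference in $\mathcal H$ and an initial state with error at most $\delta$. Theorem 1 gives a steering signal $f$ and a time $T'\ge1$ such that $e\le\rho/2$ on $[0,T']$ and $e(T')\le\delta/2$. By continuous dependence, chasing $f$ gives $e\le\rho$ on $[0,T']$ and $e(T')\le\delta$ for all nearby pairs and all sufficiently small disturbances.

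Finitely many such neighborhoods cover the compact set of pairs. Choose $\eta\le\delta$ small enough for all of them. At each sampling time, use the signal and duration of a neighborhood containing the current pair. This proves ii).

Assume ii) with $\rho=1$. The lifted heading error then stays in an interval of length $2\pi/3$. Taking $w_1=0$ and, in turn, $w_2=-\eta$ and $w_2=\eta$ gives

$$|\psi_r(t+T)-\psi_r(t)|\le(K-\eta)T+2\pi/3.$$

For large $T$ this implies i). ∎

## 4 Closed-Circuit Following

Theorem 1 gives no convergence rate, because the vehicle may wait a long time for a suitable maneuver. On a periodic reference every maneuver recurs exactly once per lap, and errors can be removed in finite time. Constants in this section may depend on the reference.

**Theorem 3.** *Let $x_r$ satisfy the following assumptions:*

*i) $x_r$ is periodic.*

*ii) $\phi_r$ is piecewise affine, with finitely many pieces per period.*

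*iii) $\phi_r$ is neither identically $\Phi$ nor identically $-\Phi$.*

*Then there are $T,C,\delta_0>0$ such that, from any state with $e(t_0)=\delta\le\delta_0$, some motion has $e\le C\delta^{1/3}$ and coincides with $x_r$ from time $t_0+T$ onward.*

*Under (3) with $\eta$ sufficiently small, replanning this motion every $T$ time units gives $e(t)=O(\eta^{1/3})$ uniformly for $t\ge t_0+T$. Without disturbances, the vehicle can join the reference exactly in finite time from every initial state.*

*Proof.* After chasing $\phi_r$, the vehicle is on a copy $h_0\cdot x_r$ with zero delay and $\|h_0\|=O(\delta)$. It suffices to find a maneuver of bounded duration with effect $h_0^{-1}$ and cost $O(\delta^{1/3})$. Any maneuver can be postponed by whole periods without changing its effect.

*An unsaturated turn exists.* Suppose that $|\dot\phi_r|<1$ and $0<|\phi_r|<\Phi$ on a closed interval inside one affine piece. Every smooth $f$ that is supported there and small in $C^1$ may be added to $\phi_r$. By (6), the derivative of the effect at $f=0$ is

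$$f\longmapsto\int k'(\phi_r)\,f\,J(z_r)\,dt.$$

This map is onto the subspace $\tau=0$. Otherwise a nonzero affine function would vanish along an arc of nonzero curvature. The inverse function theorem, applied on a suitable three-dimensional space of functions $f$, gives the maneuver at cost $O(\delta)$.

*No unsaturated turn exists.* Now every piece of $\phi_r$ is a ramp or is constant. The signal is not constant overall, since a line is not periodic and full-lock circles are excluded. Take a maximal ramp and let $t^*$ be one of its ends. The adjoining piece is constant or is a ramp of opposite slope.

For small $s>0$, choose an interval $[a,a+s]$ with $\phi_r(a)=\phi_r(a+s)$ as follows. If the adjoining piece is constant, place the interval in that piece with one end at $t^*$. Otherwise center it at $t^*$. Define

$$A(s)=\big(X_r(a+s)X_r(a)^{-1},\,s\big),\qquad A(-s)=A(s)^{-1}.$$

Playing the steering on $[a,a+s]$ twice is a maneuver with effect $A(s)$. Skipping it is a maneuver with effect exactly $A(-s)$. Both have cost $O(s)$. The family $A$ is continuous, with $A(0)$ the identity, and (7) gives $\log A(s)=sm+O(s^2)$ for $m=m(t^*)$.

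The other end of the ramp gives a family $B$ with twist $m'$. Label the ends so that Lemma 2 applies. Write $\langle h,h'\rangle=hh'h^{-1}h'^{-1}$. For $p\in\mathbb R^4$, put $s=|p_3|^{1/2}$ and $s'=p_4^{1/3}$, the real cube root, and define

$$\Psi(p)=A(p_1)\,B(p_2)\,\big\langle A(s),B(s\operatorname{sgn}p_3)\big\rangle\,\big\langle A(s'),\langle A(s'),B(s')\rangle\big\rangle.$$

The standard expansion

$$\log\langle\exp v,\exp v'\rangle=[v,v']+O\big(|v||v'|(|v|+|v'|)\big)$$

gives $\log\Psi(p)=\Lambda p+O(|p|^{4/3})$, where the columns of $\Lambda$ are the basis in Lemma 2. For small $\delta$, the continuous map

$$p\longmapsto p-\Lambda^{-1}\big(\log\Psi(p)-\log h_0^{-1}\big)$$

sends the closed ball of radius $2|\Lambda^{-1}\log h_0^{-1}|$ into itself. Brouwer's theorem gives $p=O(\delta)$ with $\Psi(p)=h_0^{-1}$.

This product has sixteen factors, each of cost $O(\delta^{1/3})$. Performing one factor per lap gives the required maneuver.

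*Remaining claims.* Over time $T$, solutions of (2) and (3) with the same initial state and steering differ by at most $(T+T^2/2)\eta$. If this number is at most $\delta_0$, it bounds the error at every sampling time after the first. The first claim then bounds the error between samples by $O(\eta^{1/3})$.

Finally, assumptions i) and iii) imply (10). Theorem 1 therefore brings any initial error below $\delta_0$ in finite time. ∎

### 4.1 A Figure-Eight Example

Consider the extended Dubins model, with any $\sigma,\Phi>0$. A left lobe of duration $\ell>2\Phi$ has steering

$$\phi_r(t)=\min\{t,\ \Phi,\ \ell-t\},\qquad 0\le t\le\ell.$$

Start it at $z=0$, with heading $\psi_0$ chosen so that its circular arc has center $iD$, where $D>0$. Choose $\ell$ so that the midpoint of the arc is the top of that circle.

The lobe is then symmetric about the imaginary axis and returns to $0$ with heading $-\psi_0$. Follow it by its reflection in the real axis, and repeat. The result is a figure eight of period $2\ell$ that satisfies the assumptions of Theorem 3.

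A correction can be written down explicitly. Lengthening a left arc by $\alpha/K$ rotates the rest of the motion by $\alpha$ about the center of that arc. For a right arc the rotation is by $-\alpha$. Starting with a left lobe, change the lengths of seven consecutive arcs by

$$(1,\,2,\,2,\,2,\,-1,\,-4,\,-2)\,\alpha/K,$$

with $|\alpha|$ small. These changes sum to zero, so there is no net delay. The successive rotation angles of the figure are

$$(\theta_0,\dots,\theta_7)=(0,\alpha,-\alpha,\alpha,-\alpha,-2\alpha,2\alpha,0).$$

The effect is therefore a pure translation, by

$$iD\sum_{j=0}^6(-1)^j\big(e^{i\theta_j}-e^{i\theta_{j+1}}\big)=8D\sin\alpha\,(1-\cos\alpha).$$

An excursion of order $|\alpha|$ moves the figure along the real axis by about $4D\alpha^3$. The next theorem shows that, in one of the two directions, no steering does better in order of magnitude.

**Theorem 4.** *For this figure eight there is $c>0$ such that the following hold for all sufficiently small $\delta,\eta>0$.*

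*i) Start from $x_r(0)$ with the position changed to $-\delta$. Every motion that coincides with $x_r$ from time $T$ onward has*

$$\sup_t e(t)\ge c\,\big(\delta/(1+T)\big)^{1/3}.$$

*ii) Under the constant disturbance $w_1=-\eta$, $w_2=0$, every solution of (3) has $\limsup_{t\to\infty}e(t)\ge c\,\eta^{1/3}$.*

*Moreover, there are no $M,\lambda>0$ such that every sufficiently small initial error admits a motion with $e(t)\le M\exp(-\lambda t)\,e(0)$.*

*Proof.* Consider a solution of (3) with $w_1=-\eta\le0$, $w_2=0$ and $e\le\rho\le\rho_0$, where $\rho_0$ is a small constant. The reference steering crosses zero at unit rate at each time $j\ell$. Hence $\phi$ has a zero $t_j$ with $|t_j-j\ell|\le\rho$. Define

$$F_j=\operatorname{Re}z(t_j)-DK\,(t_j-j\ell).$$

Since $|t_j-j\ell|=|\phi(t_j)-\phi_r(t_j)|$ and $z_r(j\ell)=0$,

$$|F_j|\le(1+DK)\,e(t_j). \tag{12}$$

Appendix B proves that

$$F_{j+1}\le F_j+C\rho^3-\eta\,(t_{j+1}-t_j). \tag{13}$$

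For the initial state in i), take $\eta=0$ and $t_0=0$, so that $F_0=-\delta$. Then (12) and (13) give

$$\delta\le(1+DK)\,e(t_j)+Cj\rho^3. \tag{14}$$

Taking $\rho=\sup e$ and $j=\lceil T/\ell\rceil+1$ proves i) when $\sup e\le\rho_0$. If $\sup e>\rho_0$, the claim is immediate for small $\delta$.

For ii), it likewise suffices to consider $\limsup e<\rho\le\rho_0$. Then (12) and (13) hold for all large $j$. The sequence $F_j$ is bounded and $t_{j+1}-t_j\ge\ell/2$, which forces $\eta\ell/2\le C\rho^3$. Let $\rho$ decrease to $\limsup e$.

For the last claim, suppose $M$ and $\lambda$ exist, and use (14) with $\rho=M\delta$. For a sufficiently large $j$, independent of $\delta$, its first term is at most $\delta/2$. Then $\delta/2\le CjM^3\delta^3$, which is false for small $\delta$. ∎

## 5 Conclusion

For a constant-speed vehicle with steering angle and rate limits, a bounded reference that is known in advance needs no actuator margin to be trackable. The only obstruction is that the reference uses all but a finite amount of the available turning in one direction. On closed circuits with piecewise constant steering rate, other than full-lock circles, sampled feedback removes small errors in a fixed time and rejects small disturbances. The resulting transients and residual errors obey a cube-root bound, which a clothoid figure eight attains. The results do not cover unbounded references or references with varying speed, and the feedback constructed here is not claimed to be continuous in the state.

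## Appendix A. Centers of Curvature along a Ramp

This appendix shows that the twists at the ends of a ramp $[a,b]$ do not commute. If one end has zero curvature, its twist has $\omega=0$ and $|\beta|=1$, and (5) gives the claim. Otherwise the bracket is

$$\big(0,\ \kappa(a)\kappa(b)\,(o(b)-o(a)),\ 0\big),$$

so it suffices to prove $o(a)\ne o(b)$.

After a reflection, a time shift and a rigid motion, the ramp is part of the motion with $\phi(t)=t$ for $|t|\le\Phi$ and $z(0)=\psi(0)=0$. For this motion,

$$o(-t)=-o(t),\qquad \dot o=-ie^{i\psi}k'/k^2.$$

Suppose $0<a<b$. Use the variable $\vartheta=\psi-\psi(a)\in[0,\Theta]$, and let $f(\vartheta)=k'/k^3$. This function is positive and strictly decreasing. Integration by parts gives

$$\begin{aligned}\operatorname{Re}\big[e^{-i\psi(a)}(o(b)-o(a))\big]&=\int_0^\Theta f\sin\vartheta\,d\vartheta\\&=(1-\cos\Theta)f(\Theta)-\int_0^\Theta(1-\cos\vartheta)\,df>0.\end{aligned} \tag{15}$$

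The case $a<b<0$ follows by symmetry.

Suppose $a<0<b$. For $t>0$, the function

$$\operatorname{Im}o-1/k=\operatorname{Im}z-(1-\cos\psi)/k$$

tends to zero as $t\downarrow0$. Its derivative $(1-\cos\psi)k'/k^2$ is nonnegative, and is positive for small $t$. Hence

$$\operatorname{Im}o(t)>1/k(t)>0\qquad(0<t\le\Phi). \tag{16}$$

Thus $\operatorname{Im}o(a)<0<\operatorname{Im}o(b)$, which completes the proof.

## Appendix B. Displacement over One Lobe

This appendix proves (13). Reflection in the real axis preserves $F_j$ and the disturbance, so only a left lobe need be considered.

**Shape of the reference lobe.** Use the coordinates of Appendix A. For $t>0$, both coordinates of the initial clothoid are positive, since they are scaled Fresnel integrals.

The center $o(\Phi)$ also lies in the open first quadrant. Its imaginary part exceeds $1/K$ by (16). Its real part is positive by the calculation (15) started at $t=0$. That calculation remains valid because $\operatorname{Re}o(t)\to0$ and $f$ is a multiple of $\vartheta^{-3/2}$.

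In the coordinates of Section 4.1, the clothoid therefore leaves the real axis transversally and stays above it. The circular arc has height at least $D-1/K>0$. By symmetry, there is $c_0>0$ with

$$\operatorname{Im}z_r(t)\ge c_0\min\{t,\ell-t\}\qquad(0\le t\le\ell). \tag{17}$$

**The saturated comparison lobe.** On $[t_j,t_{j+1}]$, put

$$\mu(t)=\min\{t-t_j,\ t_{j+1}-t\},\qquad \phi^*=\min\{\mu,\Phi\},\qquad \gamma=\sigma(\phi^*-\phi).$$

The steering $\phi$ vanishes at both ends and obeys its limits, so $0\le\gamma\le2\sigma\mu$.

For $0\le\nu\le1$, let $z^\nu$ be the unit-speed path with curvature $\sigma\phi^*-\nu\gamma$ that starts from the vehicle's pose at $t_j$. Its initial pose and its curvature are within $O(\rho)$ of those of the reference. Hence $|z^\nu-z_r|=O(\rho)$, uniformly in $t$ and $\nu$. The actual endpoint is

$$z(t_{j+1})=z^1(t_{j+1})-\eta\,(t_{j+1}-t_j). \tag{18}$$

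The path $z^0$ is a reference lobe, rotated by an angle $\theta=O(\rho)$, whose arc is lengthened by $s=t_{j+1}-t_j-\ell=O(\rho)$. Its displacement is $iDe^{i\theta}(1-e^{iKs})$. Therefore

$$\operatorname{Re}\big(z^0(t_{j+1})-z(t_j)\big)=D\big(\sin(\theta+Ks)-\sin\theta\big)=DKs+O(\rho^3). \tag{19}$$

**The effect of steering less.** Differentiating in $\nu$ and exchanging the order of integration gives

$$\partial_\nu\operatorname{Re}z^\nu(t_{j+1})=\int_{t_j}^{t_{j+1}}\gamma(t)\,\operatorname{Im}\big(z^\nu(t_{j+1})-z^\nu(t)\big)\,dt.$$

By (17), the second factor is at most $C\rho-c_0\mu(t)$. The integrand can thus be positive only where $\mu\le C\rho/c_0$. This set has length $O(\rho)$, and on it the integrand is at most $2\sigma\mu\cdot C\rho=O(\rho^2)$. Integrating over $\nu$ gives

$$\operatorname{Re}z^1(t_{j+1})\le\operatorname{Re}z^0(t_{j+1})+C'\rho^3.$$

Combining this with (18) and (19) proves (13).
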